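# Fixed-lag versus fixed-interval smoothing under model perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear Gaussian model, the fixed-lag smoother approaches the fixed-interval smoother exponentially fast in the lag. We ask whether one lag is long enough for all the models within an incremental Kullback–Leibler tolerance $c$ of the nominal one. The answer is negative for every $c>0$. The worst-case excess mean square error is at least $2c\gamma^2$ for every lag and converges exponentially to this value, where $\gamma$ is the optimal noncausal $H_\infty$ level. We then impose the tolerance at every state rather than on average. For observable models there is a critical tolerance in $(0,\ln 2]$: below it the worst-case excess error decays exponentially, and above it there is no decay. The bound $\ln 2$ is optimal, and observability cannot be dropped. Finally, we evaluate the excess error in two tracking examples.

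## 1. Introduction

A fixed-lag smoother waits for $L$ observations before it commits to an estimate of the state. It is the usual online substitute for the fixed-interval smoother, which waits for the whole record. For a known linear Gaussian model, the price of the substitution decays exponentially in $L$ [1, 2].

Yi and Zorzi [3] studied fixed-lag smoothing when the model is uncertain. Following Levy and Nikoukhah [4], they bound the Kullback–Leibler (KL) divergence of each transition from the nominal one, and they derive a minimax smoother. They also use it in place of the fixed-interval smoother in a parameter estimation scheme, on the grounds that the lag can be taken large. That step concerns one Gaussian least favorable model. The data, however, may come from any model in the ambiguity set, and the lag has to be chosen beforehand.

Earlier work on the choice of the lag follows two lines. In the first, the disturbances are deterministic, and one studies how the $H_\infty$ level depends on the lag [5, 6]; see [7] for regret in the dual preview problem. In the second, one proves that a hidden Markov model forgets, under mixing, local Doeblin, positivity or Dobrushin conditions [8–11]. A KL tolerance supplies none of these conditions, and forgetting can fail without them [12, 13]. To our knowledge, the worst case over a KL ambiguity set has not been considered.

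In this paper we determine its long-lag limit exactly (Theorem 4). The limit is positive even if the smoother is told the actual model. We then show that a pointwise version of the tolerance restores exponential decay up to a critical value, which never exceeds one bit per step (Theorem 8).

Section 2 states the problem. Section 3 bounds the loss from above, and Section 4 constructs models which match the bound. Section 5 treats the pointwise tolerance. Section 6 contains the examples, and Section 7 concludes.

## 2. Problem Formulation

The nominal model is
$$x_{t+1}=Ax_t+Bv_t,\qquad y_t=Cx_t+Dv_t, \tag{1}$$
where $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$, and $v_t\in\mathbb R^{n+m}$ is normalized white Gaussian noise, independent of $x_0\sim\mathcal N(\hat x_0,V_0)$ with $V_0>0$. As in [3], $Q:=BB^\top>0$, $R:=DD^\top>0$ and $BD^\top=0$. We assume that $(A,C)$ is detectable.

Let $z_t=(x_{t+1},y_t)$, with nominal transition density $\phi(z_t|x_t)$. Put $X_t=(x_0,\dots,x_t)$ and $Y_t=(y_0,\dots,y_t)$. An *actual model* has the same law of $x_0$ and Borel transition probability densities $\tilde\phi_t(z_t|X_t,Y_{t-1})$. Its expectation is $\tilde{\mathbb E}$, and
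$$d_t:=\mathrm{KL}\big(\tilde\phi_t(\cdot|X_t,Y_{t-1}),\,\phi(\cdot|x_t)\big).$$
Since $[B^\top\ D^\top]$ is invertible, (1) defines $v_t$ under any actual model.

The incremental constraint of [3, 4] is
$$\tilde{\mathbb E}[d_t\,|\,Y_{t-1}]\le c\quad\text{almost surely, for all }t. \tag{2}$$
Let $\mathcal B_{\max}(c)$ be the set of all actual models satisfying (2). Let $\mathcal B_{\min}(c)$ be the subset in which $\tilde\phi_t$ depends on the past only through $x_t$ and is the same for all $t\ge1$. In [3] the transitions may depend on the last $L+1$ states, which gives a set between these two. (The dummy states $x_{-L},\dots,x_{-1}$ of [3] can be integrated out; by convexity this preserves (2).)

Let $\tilde x_{t|N}=\tilde{\mathbb E}[x_t|Y_N]$. For $L\ge1$ and $N\ge t+L-1$, define the *loss* and the *average loss*
$$\ell_{t,N}(L)=\tilde{\mathbb E}\|\tilde x_{t|N}-\tilde x_{t|t+L-1}\|^2,\qquad \bar\ell(L)=\limsup_{N\to\infty}\frac1N\sum_{t=0}^{N-L+1}\ell_{t,N}(L).$$
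By orthogonality, the loss is the mean square error of the best lag-$L$ smoother for the actual model, minus that of the best fixed-interval smoother.

**Problem 1.** Find the largest loss over the ambiguity set as $L\to\infty$, and determine when it vanishes.

Below, $K$ denotes a constant which may change from line to line. It does not depend on $t$, $N$, $L$ or the actual model.

## 3. Worst-case loss

Put $q(a,b)=\|b-Aa\|^2_{Q^{-1}}+\|Ca\|^2_{R^{-1}}$ and
$$\gamma^{-2}=\min_\omega\lambda_{\min}\big[(e^{i\omega}I-A)^*Q^{-1}(e^{i\omega}I-A)+C^\top R^{-1}C\big]. \tag{3}$$
The minimum is positive by detectability. The number $\gamma$ is the optimal noncausal $H_\infty$ smoothing level [14]. We only need the following consequence of Parseval's identity:
$$\gamma^{-2}=\inf_u\frac{\sum_{t\in\mathbb Z}q(u_t,u_{t+1})}{\sum_{t\in\mathbb Z}\|u_t\|^2}, \tag{4}$$
where $u$ ranges over the nonzero finitely supported sequences in $\mathbb R^n$.

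**Lemma 1.** *Let $v\in\mathbb R^k$ have density $p$, with $d=\mathrm{KL}(p,\mathcal N(0,I))<\infty$. Then*
$$\|\mathbb Ev\|^2\le2d,\qquad \mathbb E\|v\|^2\le4d+2k,\qquad \mathrm{KL}(p,\mathcal N(a,I))\le\big(\sqrt d+\|a\|/\sqrt2\big)^2 .$$

*Proof.* The Donsker–Varadhan inequality states that $\mathbb E g(v)\le d+\ln\int e^g\,d\mathcal N(0,I)$. The choices $g=\|v\|^2/4$ and $g=(\mathbb Ev)^\top v$ give the second and first bounds. The last divergence equals $d-a^\top\mathbb Ev+\|a\|^2/2$, which gives the third. ∎

Let $P>0$ be the steady-state prediction error covariance of (1). Put $S=CPC^\top+R$, $G=APC^\top S^{-1}$ and $\Phi=A-GC$. Fix $\rho<1$ larger than the spectral radius of $\Phi$. The standard steady-state smoother is [2, Ch. 7]
$$\hat x_{t|N}=\hat x_t+P\sum_{j=0}^{N-t}(\Phi^\top)^jC^\top S^{-1}\iota_{t+j}, \tag{5}$$
where $\iota_t=y_t-C\hat x_t$ and $\hat x_{t+1}=A\hat x_t+G\iota_t$.

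**Lemma 2.** *Every model in $\mathcal B_{\max}(c)$ satisfies*
$$\bar\ell(L)\le\limsup_{N\to\infty}\frac1N\sum_{t=0}^{N-L+1}\tilde{\mathbb E}\|\tilde x_{t|N}-\hat x_{t|t+L-1}\|^2\le2c\gamma^2+K\rho^L .$$

*Proof.* The first inequality holds because $\tilde x_{t|t+L-1}$ is the projection of $\tilde x_{t|N}$ on the functions of $Y_{t+L-1}$.

By Lemma 1, $\tilde{\mathbb E}\|v_t\|^2\le K$. The error $e_t=x_t-\hat x_t$ obeys $e_{t+1}=\Phi e_t+(B-GD)v_t$, and $\iota_t=Ce_t+Dv_t$. Both are therefore bounded in mean square, and (5) gives
$$\tilde{\mathbb E}\|x_t-\hat x_{t|N}\|^2\le K,\qquad \tilde{\mathbb E}\|\hat x_{t|N}-\hat x_{t|t+L-1}\|^2\le K\rho^{2L}. \tag{6}$$
Put $u_t=\tilde x_{t|N}-\hat x_{t|N}$ for $0\le t\le N+1$, and $u_t=0$ otherwise. By (6), $\tilde{\mathbb E}\|u_t\|^2\le K$.

Let $\tilde f$ be the actual density of $(X_{N+1},Y_N)$, and let $f^\circ$ be the nominal one with $V_0$ replaced by $P$. Under $f^\circ$, the law of $X_{N+1}$ given $Y_N$ is Gaussian with mean (5). The quadratic form of its inverse covariance, evaluated at $u$, is $\|u_0\|^2_{P^{-1}}+\sum_{t=0}^Nq(u_t,u_{t+1})$. Lemma 1 and the chain rule give
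$$\tfrac12\tilde{\mathbb E}\sum_{t=0}^Nq(u_t,u_{t+1})\le\tilde{\mathbb E}\,\mathrm{KL}\big(\tilde f(\cdot|Y_N),f^\circ(\cdot|Y_N)\big)\le\mathrm{KL}(\tilde f,f^\circ)\le cN+K .$$
The boundary terms $q(0,u_0)$ and $q(u_{N+1},0)$ have bounded expectation. Hence (4) yields $\sum_t\tilde{\mathbb E}\|u_t\|^2\le2c\gamma^2N+K$. The claim follows from (6) and Minkowski's inequality. ∎

## 4. Least-Favorable Models

The proof above suggests displacing the state without changing the observations, and disclosing the displacement once the lag has expired. A model in $\mathcal B_{\min}(c)$ has no memory other than $x_t$. We therefore store the displacement in the position of $x_t$ inside a small cell, a device similar to quantization index modulation [15].

Consider a finite chain with a fixed initial label $a_0$. Given $a_t$, the next label $a_{t+1}$ and an output $b_t$ are drawn from $k(\cdot,\cdot|a_t)$. Assign a displacement $u(a)\in\mathbb Q^n$ to each label. Fix positive probability vectors $p$ on the labels and $r$ on the outputs, and put
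$$\kappa(a)=\sum_{a',b}k(a',b|a)\Big[\tfrac12q\big(u(a),u(a')\big)+\ln\frac{k(a',b|a)}{p(a')r(b)}\Big].$$
Let $\ell^k_{t,N}(L)$ be the loss in estimating $u(a_t)$ from the outputs $b_j$.

**Lemma 3.** *For every $\delta>0$ there is an actual model, coupled with the chain, in which $\tilde\phi_t$ depends only on $x_t$ and is the same for all $t\ge1$. It satisfies $d_t\le\max_a\kappa(a)+\delta$ everywhere, and*
$$\tilde{\mathbb E}[d_t|Y_{t-1}]\le\mathbb E[\kappa(a_t)|b_0,\dots,b_{t-1}]+\delta,\qquad \sqrt{\ell_{t,N}(L)}\ge\sqrt{\ell^k_{t,N}(L)}-\delta .$$

*Proof.* Take a small $h>0$ such that all $u(a)$ lie in $h\mathbb Z^n$. Let $[\cdot]$ denote rounding down to the lattice of mesh $h$. Partition $[0,h)^n$ into slabs $E_a$ of relative volume $p(a)$, and $[0,h)^m$ into slabs $F_b$ of relative volume $r(b)$. For $t\ge1$, the label $a_t$ is defined by $x_t-[x_t]\in E_{a_t}$. For $t=0$ it is the fixed $a_0$.

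Given $x_t$, put $\chi_t=[x_t]-u(a_t)$. Draw $(x^\circ,y^\circ)\sim\phi(\cdot|\chi_t)$ and, independently, $(a',b)\sim k(\cdot,\cdot|a_t)$. Then draw $(x_{t+1},y_t)$ uniformly in
$$\big([x^\circ]+u(a')+E_{a'}\big)\times\big([y^\circ]+F_b\big).$$

We first bound $d_t$. Let $\psi$ be the Gaussian density of $(x^\circ+u(a'),y^\circ)$ given $x_t$ and $a'$, and let $\bar\psi$ be obtained by averaging $\psi$ over each lattice cell. At a point $z$ with slab indices $(a',b)$,
$$\tilde\phi_t(z|x_t)=\frac{k(a',b|a_t)}{p(a')r(b)}\,\bar\psi(z).$$
Condition on $(x_t,a',b)$. The mean of $\ln\bar\psi(z_t)$ is $\int\bar\psi\ln\bar\psi$. By Jensen's inequality it is at most $\int\psi\ln\psi=\int\phi\ln\phi$. Moreover, $z_t-(Ax_t,Cx_t)$ is the sum of a nominal noise, the vector $(u(a')-Au(a_t),-Cu(a_t))$, and a term bounded by a constant times $h$. So the mean of $-\ln\phi(z_t|x_t)$ is
$$-\int\phi\ln\phi+\tfrac12q\big(u(a_t),u(a')\big)+O(h).$$
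It follows that $d_t\le\kappa(a_t)+O(h)$, uniformly in $x_t$.

Next, $\chi_{t+1}=[x^\circ]$ and $[y_t]=[y^\circ]$. Thus the process $(\chi_t,[y_t])$ is independent of the chain. Observing $y_t$ amounts to observing $[y_t]$, $b_t$ and an independent uniform variable. This gives the conditional bound on $d_t$.

Finally, $x_t$ differs from $\chi_t+u(a_t)$ by at most $h\sqrt n$. The operator $\tilde{\mathbb E}[\cdot|Y_N]-\tilde{\mathbb E}[\cdot|Y_{t+L-1}]$ is an orthogonal projection. It maps $\chi_t$ and $u(a_t)$ to independent centered vectors, the second of which has mean square $\ell^k_{t,N}(L)$. This gives the last inequality for small $h$. ∎

**Theorem 4.** *Let $c>0$, $L\ge1$ and $\mathcal B_{\min}(c)\subseteq\mathcal B\subseteq\mathcal B_{\max}(c)$. Then*
$$2c\gamma^2\le\sup_{\mathcal B}\bar\ell(L)\le2c\gamma^2+K\rho^L .$$

*Proof.* The upper bound is Lemma 2. Fix $\eta>0$. By (4), there is a rational sequence $u_j$, supported on $\{1,\dots,M\}$, with
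$$\tfrac12\sum_jq(u_j,u_{j+1})<c,\qquad \sum_j\|u_j\|^2>2c\gamma^2-\eta .$$
Let $J=M+L$, and let $\varepsilon^{-1/2}$ be a large integer. The labels are $0$ and the pairs $(j,\tau)$, with stage $1\le j\le J$ and sign $\tau=\pm1$. The transitions are as follows.

- From $0$, the chain moves to each of $(1,\pm1)$ with probability $\varepsilon/2$, and otherwise stays. The output is $0$.
- From $(j,\tau)$ with $j<J$, it moves to $(j+1,\tau)$. The output is $0$.
- From $(J,\tau)$, it moves to $0$. The output is $\tau$.

Set $a_0=0$, $u(0)=0$ and $u(j,\tau)=\tau\varepsilon^{-1/2}u_j$. Take $p(j,\tau)=r(\pm1)=\varepsilon/2$, $p(0)=1-J\varepsilon$ and $r(0)=1-\varepsilon$. As $\varepsilon\to0$ with $J$ fixed,
$$\kappa(0)=\tfrac12q(0,u_1)+O(\varepsilon),\qquad \kappa(j,\tau)=\frac{q(u_j,u_{j+1})}{2\varepsilon}+O\big(\ln(1/\varepsilon)\big).$$

Let $\pi_j$ be the probability of stage $j$ given the past outputs, with label $0$ counted as stage $0$. We claim that
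$$\pi_j\le\frac{\varepsilon\,\pi_0}{(1-\varepsilon)^j(1-J\varepsilon)},\qquad 1\le j\le J. \tag{7}$$
This holds initially and after a nonzero output, since then $\pi_0=1$. A zero output maps $\pi$ to a multiple of $((1-\varepsilon)\pi_0,\varepsilon\pi_0,\pi_1,\dots,\pi_{J-1})$, which preserves (7). Hence, uniformly over the output histories,
$$\mathbb E[\kappa(a_t)|b_0,\dots,b_{t-1}]\le\tfrac12\sum_jq(u_j,u_{j+1})+O\big(\varepsilon\ln(1/\varepsilon)\big).$$
For small $\varepsilon$ and $\delta$, Lemma 3 therefore gives a model in $\mathcal B_{\min}(c)$.

If $u(a_t)\ne0$, the stage $j$ is at most $M$, so the sign is output at time $t+J-j\ge t+L$. Reversing this sign leaves $b_0,\dots,b_{t+L-1}$ unchanged. Thus the conditional mean of $u(a_t)$ given these outputs is zero. On the other hand, $b_t,\dots,b_{t+J-1}$ determine $a_t$. For $N\ge t+J$ we obtain
$$\ell^k_{t,N}(L)=\mathbb E\|u(a_t)\|^2 .$$
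Each stage $j\ge1$ has stationary probability $\varepsilon/(1+J\varepsilon)$. So the right side tends to $\sum_j\|u_j\|^2/(1+J\varepsilon)$ as $t\to\infty$. Letting $\delta$, $\varepsilon$ and $\eta$ tend to zero completes the proof. ∎

Call *regret* of a smoother the upper limit of the time average of its mean square error minus that of $\tilde x_{t|N}$.

**Corollary 1.** *Every lag-$L$ smoother, including that of [3], has worst-case regret at least $2c\gamma^2$ over $\mathcal B$. The standard smoother $\hat x_{t|t+L-1}$ has worst-case regret at most $2c\gamma^2+K\rho^L$.*

*Proof.* The regret of any lag-$L$ smoother is at least $\bar\ell(L)$. That of the standard smoother is the middle term in Lemma 2. ∎

**Remark 1.** The lower bound persists for strictly positive densities. Replace $k$ by $(1-\lambda)k+\lambda\,p\otimes r$. The update of $\pi$ gains a multiple of $p$, which satisfies (7). Both $\kappa$ and the stationary law are continuous at $\lambda=0$. For $N\ge t+J$, the loss is at least $\ell^k_{t,t+J}(L)$. This is a difference of two minimum mean square errors of a bounded vector, so it is Lipschitz in total variation. Restoring $k$ at times $t-J,\dots,t+J$ changes the law by $O(\lambda)$ and makes this difference equal to $\mathbb E\|u(a_t)\|^2$ again.

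## 5. Pointwise tolerance

The models of Section 4 place large perturbations on rare states, which (2) permits because it averages over $x_t$. We now exclude this. Call a sequence $\tilde\phi_t(z_t|x_t,Y_{t-1})$ *admissible* if $d_t\le c$ for every $t$, $x_t$ and $Y_{t-1}$. Let $\Delta_L(c)$ be the supremum of $\ell_{t,N}(L)$ over all admissible sequences and all $t,N$.

Through Theorem 8 we assume that $(A,C)$ is observable. Then $x_t$ and $x_{t+n}$ are linear functions of $y_t,\dots,y_{t+n-1}$ and $v_t,\dots,v_{t+n-1}$. By Lemma 1, we have the following property for any admissible sequence and any law of $x_0$.

**(O)** Both $x_t$ and $x_{t+n}$ have linear estimates from $y_t,\dots,y_{t+n-1}$ whose mean square error given $(X_t,Y_{t-1})$ is at most $K_0$. One constant $K_0$ serves for all tolerances in a bounded interval.

For a finite signed measure $\sigma$ on $\mathbb R^n$, put
$$\sigma_T(x_T,Y_{T-1})=\int\prod_{t<T}\tilde\phi_t\;dx_1\cdots dx_{T-1}\,\sigma(dx_0),\qquad \bar\sigma_T=\int\sigma_T\,dx_T .$$
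Let $H(\sigma)$ be the geometric mean of the masses of the positive and negative parts of $\sigma$. Let $\alpha_T(c)$ be the least constant such that
$$\int H\big(\sigma_T(\cdot,Y)\big)\,dY\le\alpha_T(c)\,H(\sigma) \tag{8}$$
for all $\sigma$ and all admissible sequences.

The constant $\alpha_T(c)$ is nondecreasing in $c$, and it is at most $1$ by the Cauchy–Schwarz inequality. Freezing $Y_{T-1}$ in the densities from time $T$ onward gives another admissible sequence. Hence
$$\alpha_{T+T'}\le\alpha_T\,\alpha_{T'}. \tag{9}$$
A submultiplicative quantity plays a similar role for quantum trajectories in [16].

**Lemma 5.** *$\Delta_L(c)\le K$ for all $L$, and $\Delta_L(c)\le K\sqrt{\alpha_{L-n}(c)}$ for $L>n$.*

*Proof.* Let $\xi$ be a coordinate of $x_t$. Let $\xi_1$ be its estimate in (O) from the preceding $n$ observations, with $\xi_1=0$ if $t<n$. Then $\tilde{\mathbb E}(\xi-\xi_1)^2\le K$, which gives the first claim.

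Let $\xi_2$ be the estimate of $\xi$ from $y_t,\dots,y_{t+n-1}$, and put $\zeta=\min(|\xi-\xi_1|,|\xi-\xi_2|)$. Conditioning on $(X_t,Y_{t-1})$ gives
$$\tilde{\mathbb E}\zeta^4\le\tilde{\mathbb E}\big[(\xi-\xi_1)^2(\xi-\xi_2)^2\big]\le K .$$
For $M\ge1$, let $\Gamma=|\xi_1-\xi_2|+M$, and let $g$ be $\xi-\xi_1$ clipped to $[-\Gamma,\Gamma]$. Since $|\xi-\xi_1|\le|\xi_1-\xi_2|+\zeta$, we have
$$\tilde{\mathbb E}(\xi-\xi_1-g)^2\le\tilde{\mathbb E}(\zeta-M)_+^2\le KM^{-2},\qquad \tilde{\mathbb E}\Gamma^2\le KM^2. \tag{10}$$

Put $s=t+n$, $T=L-n$ and $Z=\tilde{\mathbb E}[g|x_{t+L},Y_{t+L-1}]$. By the Markov property, $\tilde{\mathbb E}[g|Y_N]=\tilde{\mathbb E}[Z|Y_N]$. So the loss for $g$ is at most $\tilde{\mathbb E}\operatorname{Var}(Z|Y_{t+L-1})$.

Freeze $Y_{s-1}$, which fixes $\Gamma$. For real $\lambda$, define
$$\sigma^\lambda(dx)=\tilde{\mathbb E}\big[(g-\lambda)\mathbf 1\{x_s\in dx\}\,\big|\,Y_{s-1}\big].$$
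Then $H(\sigma^\lambda)\le\Gamma$ for $|\lambda|\le\Gamma$, and $H(\sigma^\lambda)=0$ otherwise. Propagating $\sigma^\lambda$ for $T$ steps from time $s$ gives $Z-\lambda$ times the conditional density of $(x_{t+L},y_s,\dots,y_{t+L-1})$.

Every square integrable variable satisfies
$$\tfrac12\operatorname{Var}Z=\int\min\{\mathbb E(Z-\lambda)_+,\ \mathbb E(Z-\lambda)_-\}\,d\lambda,$$
as one sees by splitting the integral at $\mathbb EZ$. Apply this given $Y_{t+L-1}$, bound the minimum by the geometric mean, and use (8):
$$\tfrac12\tilde{\mathbb E}\big[\operatorname{Var}(Z|Y_{t+L-1})\,\big|\,Y_{s-1}\big]\le\alpha_T\int H(\sigma^\lambda)\,d\lambda\le2\alpha_T\Gamma^2 .$$
The loss is the squared norm of a projection which annihilates $\xi_1$. By (10), the loss for $\xi$ is thus at most $K(\alpha_TM^2+M^{-2})$. Minimize over $M\ge1$ and sum over the coordinates. ∎

We write $\mathrm{TV}$ for half the $L^1$ distance.

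**Lemma 6.** *Suppose that $\alpha_T(c)=1$ for all $T$. For every $T\ge1$ and $\delta\in(0,1)$ there are an admissible sequence and probability measures $\mu,\nu$, with second moments at most $10K_0$, such that*
$$\mathrm{TV}(\mu_T,\nu_T)\ge1-\delta,\qquad \mathrm{TV}(\bar\mu_T,\bar\nu_T)\le\delta .$$

*Proof.* Write the Jordan decomposition as $\sigma=s_+\mu-s_-\nu$, with $\mu,\nu$ probability measures and, say, $s_-\le s_+$. The positive and negative parts of $\sigma_T$ have masses at most $s_+$ and $s_-\mathrm{TV}(\mu_T,\nu_T)$. Also $H(\sigma_T(\cdot,Y))\le(s_+s_-\bar\mu_T\bar\nu_T)^{1/2}$. By the Cauchy–Schwarz and Le Cam inequalities, the left side of (8) is at most
$$H(\sigma)\min\Big\{\sqrt{\mathrm{TV}(\mu_T,\nu_T)},\ \sqrt{1-\mathrm{TV}(\bar\mu_T,\bar\nu_T)^2}\Big\}.$$
Put $\eta=\delta/20$. Since $\alpha_{n+T}=1$, there are an admissible sequence and $\mu',\nu'$ with $\mathrm{TV}(\mu'_{n+T},\nu'_{n+T})\ge1-\eta$ and $\mathrm{TV}(\bar\mu'_{n+T},\bar\nu'_{n+T})\le\eta$.

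It remains to bound the moments. Let $w=\min(\bar\mu'_n,\bar\nu'_n)$, so that $\int w\ge1-\eta$. For $Y=Y_{n-1}$, let $\mu^Y,\nu^Y$ be the two conditional laws of $x_n$, and propagate them from time $n$ with $Y$ frozen. Then
$$w\min(\mu^Y_T,\nu^Y_T)\le\min(\mu'_{n+T},\nu'_{n+T}),$$
$$w\,|\bar\mu^Y_T-\bar\nu^Y_T|\le|\bar\mu'_{n+T}-\bar\nu'_{n+T}|+(\bar\mu'_n-w)\bar\mu^Y_T+(\bar\nu'_n-w)\bar\nu^Y_T .$$
Draw $Y$ with density proportional to $w$. Integrating these inequalities shows that $1-\mathrm{TV}(\mu_T^Y,\nu_T^Y)$ and $\mathrm{TV}(\bar\mu^Y_T,\bar\nu^Y_T)$ have means at most $2\eta$ and $4\eta$. The second moments of $\mu^Y$ and $\nu^Y$ about the estimate $\check x(Y)$ in (O) have means at most $2K_0$.

By Markov's inequality, for some $Y$ all four quantities are at most five times these bounds. Fix this $Y$, restart the clock at time $n$, and subtract $(A^t\check x,CA^t\check x)$ from $(x_t,y_t)$. This translation preserves $\phi$, and hence admissibility. ∎

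**Lemma 7.** *If $c>0$ and $\alpha_T(c)=1$ for all $T$, then $\inf_L\Delta_L(c)>0$.*

*Proof.* Let $\varepsilon=\min(1/2,\sqrt c)$, and apply Lemma 6 with $T=L$ and $\delta=\varepsilon/8$. We modify the densities at times $L$ and $0$.

*Time $L$.* Let $\theta(y)=\cos(\omega y^{(1)})$, where $y^{(1)}$ is the first coordinate. Under $\phi(\cdot|x)$, its mean $\bar\theta(x)$ tends to $0$ and its variance tends to $1/2$ as $\omega\to\infty$, uniformly in $x$. Set
$$\tilde\phi_L=\phi\cdot\Big[1+\varepsilon\operatorname{sign}(\mu_L-\nu_L)\,\big(\theta(y_L)-\bar\theta(x_L)\big)\Big].$$
Its $\chi^2$ divergence from $\phi$ is at most $\varepsilon^2$, so $d_L\le c$. As $\omega\to\infty$, the integral $\int\theta(y_L)(\bar\mu_{L+1}-\bar\nu_{L+1})$ tends to $\varepsilon\,\mathrm{TV}(\mu_L,\nu_L)$. For large $\omega$, therefore,
$$\|\bar\mu_{L+1}-\bar\nu_{L+1}\|_1-\|\bar\mu_L-\bar\nu_L\|_1\ge\tfrac34\varepsilon-\tfrac14\varepsilon=\tfrac12\varepsilon. \tag{11}$$

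*Time $0$.* Let $\xi$ be the first coordinate of $x_0-\hat x_0$. Put $E^\pm=\{\|x_0-\hat x_0\|\le1,\ \pm\xi>0\}$ and $m_0=\mathbb E[\xi\mathbf 1_{E^+}]>0$. For $x_0\in E^\pm$, the densities $\mu_1$ and $\nu_1$ have KL divergence at most $K$ from $\phi(\cdot|x_0)$. This follows from convexity, Lemma 1 and the moment bound.

Put $\lambda=\min(1,c/K)$. In model I, let $\tilde\phi_0$ equal $(1-\lambda)\phi+\lambda\mu_1$ on $E^+$, $(1-\lambda)\phi+\lambda\nu_1$ on $E^-$, and $\phi$ elsewhere. In model II, exchange $\mu_1$ and $\nu_1$. Both are admissible by convexity.

Since $E^+$ and $E^-$ are equally likely, $Y_j$ has the same density $f_j$ in both models, and
$$f_j\cdot\big(\mathbb E^{\rm I}[\xi|Y_j]-\mathbb E^{\rm II}[\xi|Y_j]\big)=2\lambda m_0(\bar\mu_{j+1}-\bar\nu_{j+1}).$$
By (11), the increments $\mathbb E[\xi|Y_L]-\mathbb E[\xi|Y_{L-1}]$ of the two models are at least $\lambda m_0\varepsilon$ apart in $L^1$. So one model has $\ell_{0,L}(L)\ge(\lambda m_0\varepsilon/2)^2$. This bound does not depend on $L$. ∎

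**Theorem 8.** *Let $(A,C)$ be observable. There is $c_*\in(0,\ln2]$ such that:*

1. *if $c<c_*$, then $\Delta_L(c)\le K\beta^L$ for some $\beta<1$;*
2. *if $c>c_*$, then $\inf_L\Delta_L(c)>0$.*

*At $c=c_*$ one of these two conclusions holds. If $C$ has full column rank, then*
$$\sqrt{c_*}\ge\sqrt{\ln2}-\vartheta\sqrt{n+2},\qquad \vartheta:=\big\|Q^{-1/2}A(C^\top R^{-1}C)^{-1/2}\big\|. \tag{12}$$
*For such $C$, we have $c_*=\ln2$ when $A=0$, and $c_*\to\ln2$ as $R\to0$ for any fixed $A$ and $Q$.*

*Proof.* Let $c_*$ be the infimum of the $c>0$ for which $\alpha_T(c)=1$ for all $T$. Monotonicity, (9) and Lemmas 5 and 7 give the alternative. It remains to bound $c_*$.

*Upper bound.* Let $c>\ln2$, and choose a rational $u\ne0$ with $\frac12q(u,u)<c-\ln2$. Use the labels $a=\pm1$, with $u(a)=au$. With probability $1-\varepsilon$ the chain keeps its label and outputs $0$. Otherwise it outputs its label and draws a new one uniformly.

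With $p(\pm1)=1/2$ and $r(\pm1)=\varepsilon/2$, we have $\kappa=\ln2+\frac12q(u,u)+O(\varepsilon)$. So Lemma 3 gives an admissible sequence when $\varepsilon$ and $\delta$ are small. A freshly drawn label remains unknown until the next nonzero output. Hence $\ell^k_{t,N}(L)\to(1-\varepsilon)^L\|u\|^2$ as $t$ and $N-t$ tend to infinity. Letting $\varepsilon,\delta\to0$ gives $\Delta_L(c)\ge\|u\|^2$ for all $L$. Thus $c_*\le\ln2$.

*Positivity.* Let $c_*<c\le1$, and take $\mu,\nu$ from Lemma 6 with $T=1$. Both give mass at least $1/2$ to the ball $\|x\|^2\le20K_0$. Their images under $\phi$ thus both dominate half the infimum of $\phi(\cdot|x)$ over this ball. This minorant has a mass $\varepsilon_0>0$ independent of $c$ and $\delta$.

By Pinsker's inequality, these images are within $\sqrt{c/2}$ of $\mu_1$ and $\nu_1$ in total variation. So $1-\delta\le1-\varepsilon_0+\sqrt{2c}$ for every $\delta$. Hence $c_*\ge\varepsilon_0^2/2$.

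*Proof of (12).* With the same $\mu,\nu$, draw $x_0$ from one of them according to a fair coin $\tau$. As $\delta\to0$, the two total variation bounds give
$$I(\tau;x_1|y_0)=I(\tau;x_1,y_0)-I(\tau;y_0)\to\ln2,$$
where $I$ is mutual information.

Let $\check x=(C^\top R^{-1}C)^{-1}C^\top R^{-1}y_0$. The vector $(C^\top R^{-1}C)^{1/2}(\check x-x_0)$ is nominally $\mathcal N(0,I_n)$. By data processing and Lemma 1, its actual second moment is at most $4c+2n$.

Let $\pi$ be the law of $x_1$ given $(x_0,y_0)$. By the chain rule, $\tilde{\mathbb E}\,\mathrm{KL}(\pi,\mathcal N(Ax_0,Q))\le c$. Lemma 1 and Minkowski's inequality now give
$$I(\tau;x_1|y_0)\le I(x_0;x_1|y_0)\le\tilde{\mathbb E}\,\mathrm{KL}\big(\pi,\mathcal N(A\check x,Q)\big)\le\big(\sqrt c+\vartheta\sqrt{2c+n}\big)^2 .$$
Let $\delta\to0$ and then $c\downarrow c_*$. ∎

Detectability suffices for exponential decay under the nominal model. It does not suffice here.

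**Proposition 1.** *If $C\ne0$ and $(A,C)$ is not observable, then $\inf_L\Delta_L(c)>0$ for every $c>0$.*

*Proof.* Take $u$ with $\|u\|_{Q^{-1}}=1$ and $CA^ju=0$ for all $j\ge0$. As the default transition, use $\phi$ conditioned on $\{\|v_t\|\le r,\ y_t\notin F\}$. For large $r$ and a small ball $F$, its divergence is at most $c/2$ at every state.

Fix $L$, and let $a$ be large. If $\|x_0\|\le1$, let a *jump* occur with probability $c/(2a^2)$: draw $y_0$ uniformly in $F$, and $x_1$ uniformly in the unit ball about $au$. Default transitions then keep $\|Cx_t\|$ and $\|y_t\|$ at most some $r'$ for $1\le t\le L+1$, with $r'$ independent of $a$.

Choose a ball $W$ on which $\|Cx\|>r'+r\|D\|$. If $\|x_0\|\le1$, let a *decoy* occur with probability $\eta$: draw $z_0$ uniformly in $W\times F$. For $1\le t\le L$ and $x_t\in W$, draw $z_t$ uniformly in $W\times\{\|y\|\le r'\}$ with probability $\eta$. In all other cases use the default.

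By convexity, $d_t\le3c/4+O(1/a)+O(\eta)$. So the sequence is admissible for a small fixed $\eta$ and all large $a$.

Only jumps and decoys have $y_0\in F$. A decoy produces $\|y_t\|>r'$ at its first default transition, hence by time $L+1$. Thus $Y_{L+1}$ identifies a jump, and $\tilde x_{1|L+1}=au+O(1)$ on that event.

On $F\times\{\|y\|\le r'\}^L$, jumps contribute $O(a^{-2})$ to the density of $Y_L$, while decoys contribute a positive constant. So $\tilde x_{1|L}=O(1)$ on the jump event. Letting $a\to\infty$ gives
$$\Delta_L(c)\ge\tfrac c2\,\|u\|^2\,\mathbb P(\|x_0\|\le1).\qquad∎$$

## 6. Target Tracking

Consider first a scalar random walk observed in noise, so that $A=C=1$. By (3), $\gamma^2=R$, and the limit in Theorem 4 is $2cR$. The nominal steady-state error variance of the fixed-interval smoother is $R\sqrt{Q/(Q+4R)}$. When $Q/(Q+4R)<4c^2$, the worst-case loss exceeds this entire error at every lag.

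Consider next the Singer model of [3, Section 6], with sampling period $0.01$ and noise intensity $20$. For each axis, with position $p$ and velocity $w$, the Hermitian form in (3) is
$$|p|^2+5s^2|w|^2+6\cdot10^5\,\big|isp-0.01\cos(\omega/2)\,w\big|^2,\qquad s=2\sin(\omega/2).$$
Its minimum on the unit sphere is about $0.0437$, reached near $\omega=0.066$. Hence $\gamma^2\approx22.9$.

For the tolerances $10^{-3}$ and $5\cdot10^{-3}$ used in [3], the limiting loss is about $0.046$ and $0.23$. These are roughly two and ten percent of the nominal fixed-interval mean square error, which is about $2.2$.

## 7. Conclusion

Under an incremental KL tolerance, no lag makes fixed-lag smoothing uniformly as accurate as fixed-interval smoothing. The worst-case loss tends to exactly $2c\gamma^2$, and the standard smoother attains this value in the limit. The models which approach it are non-Gaussian and depend on the lag, so the result does not contradict the use of a long lag for one given Gaussian model.

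Under a pointwise tolerance, an observable model has a sharp transition between exponential decay and no decay, at a tolerance of at most $\ln2$. We have determined this critical value only for $A=0$ and in the limit of accurate full-state measurements. Its value for a general observable model remains open.
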